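\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amsthm, amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ltwo}{\mathbb{L}_2}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Nc}{\mathcal{N}}
\DeclareMathOperator{\mes}{mes}
\DeclareMathOperator{\dist}{dist}

\title{Bahadur bound in the zone of moderate deviation probabilities:\\ exact form and limits of validity}
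\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deviations of order $u_n$, where $u_n\to0$ and $nu_n^2\to\infty$, for estimators that are locally uniformly consistent at this rate. The observations are i.i.d.\ and the family is differentiable in quadratic mean. Under this assumption alone, the Bahadur lower bound with Fisher information in the exponent can fail at every parameter value, whatever the sequence $u_n$. We prove a bound in terms of truncated Kullback--Leibler information. It is attained at a given point if the family is locally Hellinger--Lipschitz and has a locally uniformly $\sqrt n$-consistent estimator.

We then find the exact zones in which the Fisher exponent is valid for all families of a class. For a locally bounded $p$-th moment of the score, $p>2$, the zone is $u_n=O(n^{-1/p})$. For $k$ Sobolev derivatives of the root density, the zone of validity almost everywhere is $u_n=O(n^{-1/(2k)})$. For monotone $u_n$, finite Fisher information confines superefficiency to a null set if and only if $\sum(nu_n)^{-2}=\infty$. For a Denjoy--Carleman class of root densities with a regular doubling weight, the local Bahadur bound holds almost everywhere in every family if and only if the class is quasi-analytic.
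\end{abstract}

\section{Introduction}\label{s1}
Let $X_1,\ldots,X_n$ be a sample from a distribution $\Pb_\theta$ on a measurable space $(S,\mathcal B)$. The unknown parameter $\theta$ ranges over an open set $\Theta\subset\R^d$. We ask when the Fisher information $I(\theta)$ limits how small the probability of a large estimation error can be.

Lower bounds for estimators are of two kinds. The H\'ajek--Le Cam bound \cite{ha,ih} concerns errors of order $n^{-1/2}$ and the largest risk over a neighborhood of a point. It needs only differentiability of the family in quadratic mean. At an individual point the information bound can be beaten, but in regular models such points of superefficiency form a null set \cite{le53,ba64}.

The Bahadur bound \cite{ba60,ba80} concerns errors of fixed size $u$, and holds at each point for each consistent estimator. Its exponent is a Kullback--Leibler information. Passing to Fisher information as $u\to0$ gives the local Bahadur bound. This step needs an expansion of the Kullback--Leibler information, which does not follow from differentiability in quadratic mean (see \cite{ha} and \cite[Ch.~1, \S9]{ih}; for the comparison of this information with the Hellinger distance see \cite{kaji}).

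Confidence estimation with small significance levels leads to the intermediate zone of errors of order $u_n$, where $u_n\to0$ and $nu_n^2\to\infty$. Locally minimax bounds for this zone are given in \cite{ra,er03,er12}, and particular estimators are studied in \cite{ka,er26}. Ermakov \cite{er25} proposed a pointwise bound. Call an estimator $\hat\theta_n$ \emph{$u_n$-consistent} if $\Pb_\theta(|\hat\theta_n-\theta|>\delta u_n)\to0$ for every $\delta>0$, uniformly on compact subsets of $\Theta$. The bound says that, for every such estimator and every nonempty open set $V\subset\R^d$,
\begin{equation}\label{bound}
\liminf_{n\to\infty}\,(nu_n^2)^{-1}\log\Pb_{\theta_0}(\hat\theta_n-\theta_0\in u_nV)\ge-\frac12\inf_{\tau\in V}\tau^TI(\theta_0)\tau .
\end{equation}
In \cite{er25} this is stated for all sequences $u_n$ under the H\'ajek--Le Cam assumption alone, with the conclusion that superefficiency of consistent estimators belongs only to the $n^{-1/2}$ zone. We say that \eqref{bound} \emph{holds at} $\theta_0$ if it is true for all these $\hat\theta_n$ and $V$. We call $\theta_0$ a \emph{point of superefficiency} if, for some of them, \eqref{bound} is false even with $\limsup$ in place of $\liminf$.

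The H\'ajek--Le Cam assumption turns out to be insufficient. For every sequence $u_n$ there is a location family with finite Fisher information for which \eqref{bound} fails at every point. The purpose of this paper is to find the correct pointwise bound and to determine when it reduces to \eqref{bound}.

The correct exponent is a Kullback--Leibler information in which the log-likelihood ratio is truncated at a small multiple of $nu_n^2$ (Theorem~\ref{t1}). This bound needs only the H\'ajek--Le Cam assumption. It is attained, for given $\theta_0$ and $V$, if the family is locally Lipschitz in the Hellinger metric and has a locally uniformly $\sqrt n$-consistent estimator. For such families we get a necessary and sufficient condition for \eqref{bound}.

From this condition we derive the zones in the table below. Here $\phi_\theta$ is the score, its moments are assumed locally bounded in $\theta$, and smoothness refers to a square root of the density as a function of $\theta$. The classes are defined in Section~\ref{s3}. In each row, the conclusion is true for all families of the class if and only if $u_n$ lies in the zone.
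\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Class of families & Conclusion & Zone\\
\hline
$\Eb_\theta|\phi_\theta|^p$, $p>2$ & \eqref{bound} everywhere & $u_n=O(n^{-1/p})$\\
$\Eb_\theta\exp\{c|\phi_\theta|^\gamma\}$, $0<\gamma<1$ & \eqref{bound} everywhere & $u_n=o((\log n)^{1-1/\gamma})$\\
$\Eb_\theta\exp\{c|\phi_\theta|\}$ & \eqref{bound} everywhere & all $u_n$\\
$k$ Sobolev derivatives & \eqref{bound} a.e. & $u_n=O(n^{-1/(2k)})$\\
$k$ Sobolev derivatives ($u_n$ monotone) & no superefficiency a.e. & $\sum n^{-2}u_n^{-2k}=\infty$\\
Gevrey class of order $\sigma>1$ & \eqref{bound} a.e. & $u_n=o((\log n)^{1-\sigma})$\\
analytic & \eqref{bound} a.e. & all $u_n$\\
\hline
\end{tabular}
\end{center}
For $k=1$ nothing beyond the H\'ajek--Le Cam assumption is needed. Thus, under this assumption, Le Cam's theorem on superefficiency extends to $u_n=(n^{-1}\log n)^{1/2}$, while for $u_n=(n^{-1}\log^{1+\varepsilon}n)^{1/2}$ every point can be a point of superefficiency. For the local Bahadur bound, within regular Denjoy--Carleman classes, the dividing line is quasi-analyticity (Theorem~\ref{t7}).

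The examples that fail at every point are one-sided. For two-sided deviations they give failure at any one prescribed point. They do not contradict the locally minimax bounds, or the theorem of Vovk \cite{vo} that two-sided superefficiency for deviations $cn^{-1/2}$, $c\to\infty$, occurs only on a countable set.

Several ideas in the proofs come from earlier work. Conditioning on the absence of large likelihood ratios is used in \cite{er25}. For a simple alternative, the best error exponent is known to be the lower limit in probability of the normalized log-likelihood ratio \cite{han}. The estimators we construct are of Hodges type. Integrating a differential inequality given by moments of the score is the method used for quasi-invariance of measures in \cite{sw}. The maximal function argument in Lemma~\ref{l5} follows \cite{ng}, and Subsection~\ref{s33} uses Bang's method \cite{bang,nsv}.

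The rest of the paper is arranged in the following way. Section~\ref{s2} contains the assumptions, the basic counterexample and the exact bound. In Section~\ref{s3} we find the zones under moment conditions, finite smoothness and infinite smoothness. Section~\ref{s4} treats confidence sets, and Section~\ref{s5} treats local Bahadur efficiency.

Positive constants $c$, $C$ may change from line to line. We write $\ind(\cdot)$ for an indicator, $x_+$ for $\max\{x,0\}$, $\mes$ for Lebesgue measure, and $W^{k,2}$ for the Sobolev space. Balls have positive radius, and estimators take values in $\R^d$. Throughout, $u_n>0$, $u_n\to0$ and
\[
a_n=nu_n^2\to\infty .
\]

\section{Exact lower bound for parametric estimation}\label{s2}
\subsection{Main assumptions}\label{s21}
Let $\Pb_\theta$ have density $f(x,\theta)$ with respect to a $\sigma$-finite measure $\mu$, and let $\|\cdot\|$ be the norm of $\Ltwo(\mu)$. The first assumption is that of H\'ajek and Le Cam.

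\medskip
\noindent\textbf{A1.} There is a vector function $\phi_{\theta_0}\in\Ltwo(\Pb_{\theta_0})$, the score, such that
\[
\bigl\|f^{1/2}(\cdot,\theta_0+h)-f^{1/2}(\cdot,\theta_0)-\tfrac12h^T\phi_{\theta_0}f^{1/2}(\cdot,\theta_0)\bigr\|=o(|h|),\qquad h\to0 .
\]

We put $I(\theta_0)=\Eb_{\theta_0}\phi_{\theta_0}\phi_{\theta_0}^T$. If this matrix is positive definite, the experiment has finite Fisher information in the sense of \cite{er25}. The second assumption is used only to show that our bound is attained.

\medskip
\noindent\textbf{A2.} The map $\theta\mapsto f^{1/2}(\cdot,\theta)\in\Ltwo(\mu)$ is Lipschitz in a neighborhood of $\theta_0$. There is an estimator $\tilde\theta_n$ such that, for every compact $\Theta'\subset\Theta$,
\[
\lim_{y\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta'}\Pb_\theta(n^{1/2}|\tilde\theta_n-\theta|>y)=0 .
\]

Recall that a location family $f(x-\theta)$ on $\R$ satisfies \textbf{A1} and the Lipschitz condition at all points if $f$ is absolutely continuous and $\int f'^2/f<\infty$, or equivalently if $f^{1/2}\in W^{1,2}(\R)$ (see \cite{ha}). Its score is $-(f'/f)(x-\theta)$.

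\subsection{Failure of the bound under finite Fisher information}\label{s22}
Let $\Nc$ be an infinite set of positive integers. We say that a location family \emph{degenerates along} $\Nc$ if its density $f$ is even, vanishes outside $[-1,1]$, and, for some $r>0$,
\begin{equation}\label{wall}
n\int_{1-ru_n}^1f(x)\,dx\to\infty,\qquad n\in\Nc .
\end{equation}

\begin{lemma}\label{l1}
Let a location family degenerate along $\Nc$. Let $\theta_0\in\R$, and let $\tilde\theta_n$ be any $u_n$-consistent estimator, for instance the sample mean. Then there are estimators $\hat\theta_n'$ and $\hat\theta_n''$ such that, for $n\in\Nc$,
\[
\Pb_\theta(\hat\theta_n'-\theta>2ru_n)=0\quad\text{for all }\theta,\qquad
\Pb_{\theta_0}(|\hat\theta_n''-\theta_0|>2ru_n)=0 .
\]
Both coincide with $\tilde\theta_n$ with probability tending to one, uniformly on compact sets. In particular, they are $u_n$-consistent, and \eqref{bound} fails at every point.
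\end{lemma}

\begin{proof}
Put $L_n=\max_iX_i-1$ and $R_n=\min_iX_i+1$. By \eqref{wall}, uniformly in $\theta$ and along $\Nc$,
\begin{equation}\label{interval}
\Pb_\theta(L_n\le\theta\le R_n)=1,\qquad
\Pb_\theta\bigl([L_n,R_n]\subset[\theta-ru_n,\theta+ru_n]\bigr)\to1 .
\end{equation}
For $n\notin\Nc$ let both estimators equal $\tilde\theta_n$. For $n\in\Nc$ put $\hat\theta_n'=\min\{\tilde\theta_n,L_n+2ru_n\}$. Put $\hat\theta_n''=\theta_0$ if $\theta_0\in[L_n,R_n]$ and $|\tilde\theta_n-\theta_0|>2ru_n$, and $\hat\theta_n''=\tilde\theta_n$ otherwise. The first relation in \eqref{interval} gives the two zero probabilities. If the second event in \eqref{interval} occurs and $|\tilde\theta_n-\theta|\le ru_n$, both estimators equal $\tilde\theta_n$.
\end{proof}

For example, the density $f(x)=\frac{15}{16}(1-x^2)_+^2$ has Fisher information $10$. If $nu_n^3\to\infty$, it satisfies \eqref{wall} with $r=1/2$ along all $n$. Hence Theorems 2.2 and 2.3 of \cite{er25} need an additional assumption. The same is true of Theorem 2.4 there, since the consistent estimator $L_n$ never exceeds $\theta$. These theorems rest on the inequality for tests numbered (2.3) in \cite{er25}. It fails for the test $\ind(L_n>\theta_0)$, which has level zero and whose power at $\theta_0+2u_n$ tends to one.

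The estimators of Lemma~\ref{l1} have the same limit distributions as $\tilde\theta_n$. Therefore they cannot be excluded by requiring regularity or asymptotic normality.

\subsection{Bahadur bound with truncated Kullback--Leibler information}\label{s23}
For $\theta,\theta'\in\Theta$ let $\ell=\log(f(X_1,\theta)/f(X_1,\theta'))$. Under $\Pb_\theta$ it takes values in $(-\infty,\infty]$. For $0\le A\le\infty$ define
\[
K_A(\theta,\theta')=\Eb_\theta\min\{\ell,A\},\qquad
D_A(\theta,\theta')=\Eb_\theta\min\{(\ell-1)_+,A\}.
\]
Then $K_\infty$ is the Kullback--Leibler information, and
\begin{equation}\label{KD}
K_A=K_1+D_{A-1},\qquad A\ge1 .
\end{equation}
For a nonempty open set $V$ put
\begin{align*}
\mathcal E(\hat\theta,V)&=-\liminf_{n\to\infty}a_n^{-1}\log\Pb_{\theta_0}(\hat\theta_n-\theta_0\in u_nV),\\
J(V)&=\inf_{F}\ \inf_{c>0}\ \limsup_{n\to\infty}\ u_n^{-2}\inf_{\tau\in F}K_{ca_n}(\theta_0+u_n\tau,\theta_0),
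\end{align*}
where $F$ runs over the nonempty compact subsets of $V$.

\begin{theorem}\label{t1}
Assume \textbf{A1}, and let $V$ be a nonempty open set. Then $\mathcal E(\hat\theta,V)\le J(V)$ for every $u_n$-consistent estimator. If \textbf{A2} also holds, then $\mathcal E(\hat\theta,V)=J(V)$ for some $u_n$-consistent estimator.
\end{theorem}

\begin{corollary}\label{c1}
Assume \textbf{A1}. The bound \eqref{bound} holds at $\theta_0$ if, for every closed ball $F\not\ni0$,
\begin{equation}\label{crit}
\inf_{c>0}\ \limsup_{n\to\infty}\ u_n^{-2}\inf_{\tau\in F}D_{ca_n}(\theta_0+u_n\tau,\theta_0)=0 .
\end{equation}
Under \textbf{A2} this condition is also necessary. The point $\theta_0$ is not a point of superefficiency if, for every such ball,
\begin{equation}\label{critw}
\liminf_{n\to\infty}\ u_n^{-2}\inf_{\tau\in F}D_{a_n}(\theta_0+u_n\tau,\theta_0)=0 .
\end{equation}
\end{corollary}

One can also keep the H\'ajek--Le Cam assumption and ask more of the estimator.

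\begin{theorem}\label{t2}
Assume \textbf{A1}. Suppose that for each $\delta>0$ there are $c>0$ and a neighborhood $U$ of $\theta_0$ such that $\sup_{\theta\in U}\Pb_\theta(|\hat\theta_n-\theta|>\delta u_n)\le e^{-ca_n}$ for all large $n$. Then $\hat\theta_n$ satisfies \eqref{bound} for every nonempty open $V$.
\end{theorem}

The proofs use two lemmas.

\begin{lemma}\label{l2}
Assume \textbf{A1}. Let $h=\theta-\theta'$ and $\varepsilon=|\theta-\theta_0|+|\theta'-\theta_0|\to0$. Then
\[
K_1(\theta,\theta')=\tfrac12h^TI(\theta_0)h+o(\varepsilon^2),\qquad
\Pb_\theta(\ell>1)=o(\varepsilon^2),\qquad
\Eb_\theta(\min\{\ell,1\})^2=O(\varepsilon^2).
\]
\end{lemma}

\begin{proof}
Write $p,p',p_0$ for the densities at $\theta,\theta',\theta_0$. Passing to subsequences, we may suppose that $h/\varepsilon\to\tau$ and that $p,p'\to p_0$ a.e. By \textbf{A1}, $z=(\sqrt{p'}-\sqrt p)/\varepsilon$ tends to $-\frac12\tau^T\phi_{\theta_0}\sqrt{p_0}$ in $\Ltwo(\mu)$. Put $y=\sqrt{p'/p}-1$, with $y=\infty$ where $p=0$. Then $y\to0$ a.e.\ on $\{p_0>0\}$. So, for each bounded measurable function $\psi$ on $[-1,\infty]$ that is continuous at $0$,
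\begin{equation}\label{psi}
\int z^2\psi(y)\,d\mu\to\tfrac14\psi(0)\,\tau^TI(\theta_0)\tau .
\end{equation}
We have $\Eb_\theta y=-\frac12\varepsilon^2\int z^2d\mu$. If $\psi(\infty)=0$, we also have $\Eb_\theta y^2\psi(y)=\varepsilon^2\int z^2\psi(y)\,d\mu$. Since $\ell=-2\log(1+y)$, the three functions $\min\{\ell,1\}+2y$, $\ind(\ell>1)$ and $(\min\{\ell,1\})^2$ have the form $y^2\psi(y)$ with such a $\psi$, where $\psi(0)=1,0,4$ respectively. It remains to apply \eqref{psi}.
\end{proof}

\begin{lemma}\label{l3}
Let $1\le A\le\infty$ and $q=\Pb_\theta(\ell>A)<1$. For an event $E$ determined by the sample, put $\alpha=\Pb_{\theta'}(E)$ and $\beta=1-\Pb_\theta(E)$. If $\beta<(1-q)^n$, then
\[
\Bigl(1-\frac{\beta}{(1-q)^n}\Bigr)\log\frac1\alpha\le\frac{nK_A(\theta,\theta')}{1-q}+\log2 .
\]
\end{lemma}

\begin{proof}
Let $\Qb$ be the law $\Pb_\theta$ of one observation conditioned on $\{\ell\le A\}$. Then $\Qb^n(E)\ge1-\beta(1-q)^{-n}$. With the convention $\infty\cdot0=0$, the Kullback--Leibler information of $\Qb$ with respect to $\Pb_{\theta'}$ is
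\[
K=\frac{K_A-Aq}{1-q}-\log(1-q)\le\frac{K_A}{1-q},
\]
because $-\log(1-q)\le q/(1-q)$ and $A\ge1$. Reducing the sample to $\ind(E)$ does not increase the information. Hence $nK\ge\Qb^n(E)\log(1/\alpha)-\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Fix $F$ and $c$ for which the upper limit in the definition of $J(V)$ has a finite value $j$. Put $A=ca_n$, and choose $\theta_n\in\theta_0+u_nF$ with $K_A(\theta_n,\theta_0)\le(j+o(1))u_n^2$. Apply Lemma~\ref{l3} with $\theta=\theta_n$, $\theta'=\theta_0$ and $E=\{\hat\theta_n-\theta_0\in u_nV\}$. By \eqref{KD} and Lemma~\ref{l2},
\begin{equation}\label{q}
(A-1)q\le D_{A-1}=K_A-K_1=O(u_n^2),\qquad\text{so that}\quad q=O(1/n).
\end{equation}
Thus $(1-q)^{-n}$ is bounded. The set $F$ is at a positive distance from the complement of $V$, so $u_n$-consistency gives $\beta\to0$. Hence $\log(1/\alpha)\le(j+o(1))a_n$, and $\mathcal E(\hat\theta,V)\le J(V)$.

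Now assume \textbf{A2}. We may suppose that $J(V)>0$, so that $0\notin V$. Take positive numbers $j_m$ strictly increasing to $J(V)$, and put
\[
F_m=\{\tau:|\tau|\le m,\ \dist(\tau,\R^d\setminus V)\ge1/m\},\qquad
c_m=\frac{(j_{m+1}-j_m)^2}{2mj_{m+1}} .
\]
For each large $m$ we shall choose a sample size $n_m$ and construct two tests of $\theta_0$.

\emph{Near alternatives.} Put $A=c_ma_n$. By the definition of $J(V)$, there are arbitrarily large $n$ such that $K_A(\theta,\theta_0)\ge j_{m+1}u_n^2$ for all $\theta\in\theta_0+u_nF_m$. Let $\xi=\min\{\ell,A\}$. If such an $n$ is large enough, Lemma~\ref{l2} and \eqref{KD} give, for all these $\theta$,
\[
\Eb_\theta\xi^2\le\Eb_\theta(\min\{\ell,1\})^2+A\bigl(\Pb_\theta(\ell>1)+D_{A-1}\bigr)\le O(u_n^2)+A\bigl(K_A+o(u_n^2)\bigr)\le2AK_A .
\]
Consider the event $E(\theta)=\{\prod_if(X_i,\theta)>e^{j_ma_n}\prod_if(X_i,\theta_0)\}$. Since $\ell\ge\xi$, the Chebyshev inequality gives
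\begin{equation}\label{power}
1-\Pb_\theta(E(\theta))\le\frac{2A\,nK_A}{(1-j_m/j_{m+1})^2(nK_A)^2}\le\frac1m .
\end{equation}
Also $\Pb_{\theta_0}(E(\theta))\le e^{-j_ma_n}$.

Let $G\subset F_m$ be an $(m\sqrt{a_n})^{-1}$-net of $F_m$ with at most $(3m^2\sqrt{a_n})^d$ points. Fix $n=n_m>n_{m-1}$ satisfying the above and so large that this number is at most $e^{a_n/m}$ and $u_n\le m^{-2}$. Let $E'$ be the union of the events $E(\theta_0+u_n\tau)$, $\tau\in G$. Each point of $\theta_0+u_nF_m$ is within $(m\sqrt n)^{-1}$ of a point of $\theta_0+u_nG$. By the Lipschitz condition, the two laws of the sample differ by at most $C/m$ in total variation. Hence
\[
\Pb_{\theta_0}(E')\le e^{-(j_m-1/m)a_n},\qquad
\inf_{\theta\in\theta_0+u_nF_m}\Pb_\theta(E')\ge1-C/m .
\]

\emph{Distant alternatives.} Form $N=\lceil8ma_n\rceil$ disjoint blocks of $l=\lfloor n/N\rfloor$ observations, and compute $\tilde\theta_l$ on each block. Let $E''$ be the event that at least $N/2$ of these values are farther than $mu_n/2$ from $\theta_0$. As $m\to\infty$, we have $l\sim(8mu_n^2)^{-1}\to\infty$ and $l^{1/2}mu_n\to\infty$. So, on a fixed compact set $\Theta'\ni\theta_0$ and for large $m$, we have $\Pb_\theta(|\tilde\theta_l-\theta|>mu_n/2)\le1/4$. By the Hoeffding inequality,
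\[
\Pb_{\theta_0}(E'')\le e^{-ma_n},\qquad
\Pb_\theta(E'')\ge1-e^{-ma_n}\quad\text{for }\theta\in\Theta',\ |\theta-\theta_0|>mu_n .
\]

\emph{The estimator.} If $n=n_m$ and neither $E'$ nor $E''$ occurs, let $\hat\theta_n$ be the point of $\R^d\setminus(\theta_0+u_nV)$ nearest to $\tilde\theta_n$, with ties broken lexicographically. In all other cases put $\hat\theta_n=\tilde\theta_n$. For $n=n_m$,
\[
\Pb_{\theta_0}(\hat\theta_n-\theta_0\in u_nV)\le e^{-(j_m-1/m)a_n}+e^{-ma_n},
\]
and so $\mathcal E(\hat\theta,V)\ge J(V)$. To check consistency, let $\theta=\theta_0+u_n\tau\in\Theta'$. If $\tau\in F_m$ or $|\tau|>m$, then $\hat\theta_n=\tilde\theta_n$ with probability at least $1-C/m$. Otherwise $\theta$ is within $u_n/m$ of the complement of $\theta_0+u_nV$, and $|\hat\theta_n-\theta|\le2|\tilde\theta_n-\theta|+u_n/m$. Thus $\hat\theta_n$ is $u_n$-consistent.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
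Let $F\subset V\setminus\{0\}$ be a closed ball. By \eqref{KD}, Lemma~\ref{l2} and \eqref{crit}, we have $J(V)\le\frac12\sup_{\tau\in F}\tau^TI(\theta_0)\tau$. The infimum over $F$ gives \eqref{bound}. The first part of the proof of Theorem~\ref{t1} works along any subsequence, so the same argument gives the assertion about \eqref{critw}.

Conversely, let the left side of \eqref{crit} equal $\eta>0$, and let $V$ be the interior of $F$. Since $D_{ca_n-1}\ge D_{ca_n/2}$ for large $n$, we get $J(V)\ge\frac12\inf_{\tau\in V}\tau^TI(\theta_0)\tau+\eta$. Under \textbf{A2} the value $J(V)$ is attained, and \eqref{bound} fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $\tau\in V$. Apply Lemma~\ref{l3} with $A=1$, $\theta=\theta_0+u_n\tau$, $\theta'=\theta_0$ and $E=\{\hat\theta_n-\theta_0\in u_nV\}$. By Lemma~\ref{l2}, $(1-q)^{-n}=e^{o(a_n)}$, while $\beta\le e^{-ca_n}$. Hence $\log(1/\alpha)\le a_n(\frac12\tau^TI(\theta_0)\tau+o(1))$.
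\end{proof}

\begin{remark}
Consider the location family with gamma density $f(x)=c\,x_+^me^{-x}$, $m>1$. For small $v>0$ and $A\ge1$, we have $D_A(\theta_0+v,\theta_0)=0$, while $D_A(\theta_0-v,\theta_0)$ is of exact order $Av^{m+1}$. So \eqref{bound} holds if and only if $u_n=O(n^{-1/(m+1)})$.

Failure does not require a moving support. Let $f(x)$ be proportional to $x^2e^{-x}$ for $x>0$ and to $\exp\{x-e^{1/|x|}\}$ for $x<0$. Then \textbf{A1} and \textbf{A2} hold, and all the measures are equivalent. For $\theta=\theta_0-v$ and small $v>0$, the interval $(\theta_0-v/2,\theta_0)$ has $\Pb_\theta$-probability of order $v^3$, and $\ell>e^{1/v}$ on it. Hence $J((-\infty,-1))=\infty$ if $nu_n^3\to\infty$ and $u_n\log n\to0$.
\end{remark}

\section{Zones of validity of the bound with Fisher information}\label{s3}
Two of the three results of this section are stated in terms of a positive continuous nondecreasing function $w$ on $[0,\infty)$. Put
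\[
\rho(t)=\min\Bigl\{1,\int_t^\infty\frac{dz}{w(z)}\Bigr\},
\]
so that $\rho\equiv1$ if the integral diverges. We call $w$ \emph{regular} if there are $\kappa>0$ and $t_0\ge2$ such that
\begin{equation}\label{reg}
\int_t^{t^2}\frac{dz}{w(z)}\ge\kappa\rho(t),\qquad t\ge t_0 .
\end{equation}
Functions of exact order $e^{t/p}$, $t^\sigma$ with $\sigma\ge1$, or $t\log^bt$ with $b\ge0$ are regular. The condition excludes borderline functions such as $t\log t\log\log t$.

\subsection{Moment conditions on the score. Bound at every point}\label{s31}
Let $\Psi$ be a convex strictly increasing function on $[0,\infty)$ with $\Psi(0)=0$. Suppose that $\Psi(x)\ge x^p$ for some $p>2$ and all large $x$. In this subsection
\[
w(t)=\Psi^{-1}(e^t).
\]

\noindent\textbf{M.} Assumption \textbf{A1} holds at all points of a ball $U$ centered at $\theta_0$, and there is $M>0$ such that $\Eb_\theta\Psi(|\phi_\theta|/M)\le1$ for all $\theta\in U$.

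\begin{theorem}\label{t3}
Let $w$ be regular. If
\begin{equation}\label{zone}
\lim_{C\to\infty}\limsup_{n\to\infty}\frac{u_n}{\rho(\log(n/C))}=0,
\end{equation}
then \eqref{bound} holds at $\theta_0$ for every family satisfying \textbf{M}. If \eqref{zone} fails, some location family satisfies \textbf{M} at all points and degenerates along a subsequence.
\end{theorem}

For $\Psi(x)=x^p$ we have $w(t)=e^{t/p}$. For $\Psi(x)$ of order $\exp\{x^\gamma\}$ at infinity we have $w(t)\sim t^{1/\gamma}$. This gives the first three rows of the table.

\begin{proof}[Proof of Theorem~\ref{t3}]
Fix a set $G\in\mathcal B$. By \textbf{A1}, the function $\Pb_\theta(G)$ is differentiable in $U$, with gradient $\Eb_\theta[\phi_\theta\ind(G)]$. Where $\Pb_\theta(G)>0$, the Jensen inequality for the conditional law given $G$ yields
\begin{equation}\label{ode}
|\nabla\log\Pb_\theta(G)|\le M\Psi^{-1}(1/\Pb_\theta(G))=Mw(-\log\Pb_\theta(G)).
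\end{equation}
Let $\theta,\theta'\in U$, $v=|\theta-\theta'|$ and $L\ge1$. Take $G=\{x:f(x,\theta)>e^Lf(x,\theta')\}$, and suppose that $\Pb_\theta(G)=e^{-t}>0$. Then $\Pb_{\theta'}(G)\le e^{-t-L}$. Follow the segment from $\theta$ to $\theta'$ up to the first point where the probability of $G$ equals $e^{-t-L}$. By \eqref{ode} and the mean value theorem,
\begin{equation}\label{flow}
\int_t^{t+L}\frac{dz}{w(z)}\le Mv .
\end{equation}
Since $w(z)\le Ce^{z/p}$, the case $L=1$ gives $\Pb_\theta(\ell>1)\le Cv^p$. In particular, for small $v$ we have $t\ge t_0$ for all $L\ge1$.

Let $T$ be any number with $Mv<\kappa\rho(T)$. If $t\le T$, then \eqref{reg} and \eqref{flow} imply $t+L<t^2$, whence $t>\sqrt L$. Therefore
\[
\Pb_\theta(\ell>L)\le e^{-T}+\min\{Cv^p,e^{-\sqrt L}\},\qquad L\ge1 .
\]
Integrating over $1\le L\le A+1$, we obtain, for small $v$ and finite $A$,
\begin{equation}\label{Dmom}
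D_A(\theta,\theta')\le Ae^{-T}+Cv^p\log^2(1/v)\qquad\text{whenever }Mv<\kappa\rho(T).
\end{equation}
Let $F$ be a closed ball. By \eqref{zone}, there is $C_0$ such that $T=\log(n/C_0)$ is admissible in \eqref{Dmom} for all $v\le u_n\max_{\tau\in F}|\tau|$ and all large $n$. For these $v$,
\begin{equation}\label{Dmom2}
D_{ca_n}(\theta,\theta')\le(cC_0+o(1))u_n^2 .
\end{equation}
This proves \eqref{crit}, and hence \eqref{bound}.

Suppose that \eqref{zone} fails. Then $\int^\infty dz/w(z)<\infty$. The upper limit in \eqref{zone} does not increase with $C$, so there is $r>0$ such that it exceeds $3/r$ for every $C$. Choose increasing $n_j\ge4^j$ such that
\[
3\delta_j<ru_{n_j}<1,\qquad\text{where }\ \delta_j=\rho(t_j),\quad t_j=\log(n_j/4^j).
\]
Define a function $f_j$ that vanishes outside $(0,3\delta_j)$ and is symmetric about $3\delta_j/2$ by
\[
f_j(\rho(t))=e^{-t}/\delta_j\quad(t\ge t_j),\qquad f_j=e^{-t_j}/\delta_j\quad\text{on }[\delta_j,2\delta_j].
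\]
It is absolutely continuous, and $e^{-t_j}\le\int f_j\le3$. At the point $\rho(t)$, $t>t_j$, we have $|f_j'|/f_j=w(t)$ and $f_j\Psi(|f_j'|/f_j)=1/\delta_j$. Hence $\int f_j\Psi(|f_j'|/f_j)=2$, which also implies $\int|f_j'|\le C$.

Let $f(x)=c\sum_{j\ge1}2^{-j}f_j(1-|x|)$ be normalized to a density. It is absolutely continuous. By the Jensen inequality,
\[
\int f\,\Psi(|f'|/f)\le2c\sum_j2^{-j}\int f_j\Psi(|f_j'|/f_j)<\infty .
\]
So the Fisher information is finite and, by convexity of $\Psi$, assumption \textbf{M} holds with a large $M$. Finally, the left side of \eqref{wall} at $n=n_j$ is at least $c\,n_j2^{-j}e^{-t_j}=c\,2^j$.
\end{proof}

\subsection{Finite smoothness. Bound at almost every point}\label{s32}
We now make no assumption on moments of the score beyond the second. Let $k\ge1$ be an integer.

\medskip
\noindent$\mathbf S_k$\textbf{.} We have $f=s^2$ for a real jointly measurable function $s(x,\theta)$, and
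\[
\int_S\|s(x,\cdot)\|^2_{W^{k,2}(U)}\,\mu(dx)<\infty
\]
for every ball $U$ whose closure lies in $\Theta$.

\begin{theorem}\label{t4}
Assume $\mathbf S_k$; for $k=1$ this assumption may be omitted. Then there is a null set, depending only on the family, such that at every point $\theta_0$ outside it at which \textbf{A1} holds:
\begin{itemize}
\item[\it i.] if $u_n=O(n^{-1/(2k)})$, then \eqref{bound} holds at $\theta_0$;
\item[\it ii.] if $\sum_nn^{-2}u_n^{-2k}=\infty$, then $\theta_0$ is not a point of superefficiency.
\end{itemize}
Both conditions are exact. If $nu_n^{2k}$ is unbounded, some location family satisfying \textbf{A1} and $\mathbf S_k$ degenerates along a subsequence. If $u_n$ is nonincreasing and the series converges, some such family degenerates along all $n$, and then every point is a point of superefficiency.
\end{theorem}

For $k=1$ the sequence $nu_n^{2k}$ is always unbounded. Thus, for every sequence $u_n$, the bound \eqref{bound} fails everywhere in some family with finite Fisher information.

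The proof rests on an inequality of Hardy type. We first recall a classical estimate of sublevel sets (see \cite{ccw}).

\begin{lemma}\label{l4}
Let $j\ge1$. Let a real function $\varphi\in C^j$ satisfy $|\varphi^{(j)}|\ge b>0$ on a compact interval. Then, on this interval, $\mes\{|\varphi|\le\eta\}\le2j(\eta/b)^{1/j}$.
\end{lemma}

\begin{proof}
If this set has measure $m>0$, it contains points $y_0<\dots<y_j$ with $y_{i+1}-y_i\ge m/j$. The divided difference of $\varphi$ at these points is at least $b/j!$ in absolute value. It is also at most $\eta(j/m)^j\sum_i(i!(j-i)!)^{-1}=\eta(2j/m)^j/j!$.
\end{proof}

\begin{lemma}\label{l5}
Let $s\in W^{k,2}(\R)$. For $s(t)\ne0$ put $\lambda(t,v)=\log(s^2(t)/s^2(t+v))$. Then
\[
\int_{\{s\ne0\}}s^2(t)\int_0^\infty\min\{(\lambda(t,v)-1)_+,v^{2-2k}\}\,\frac{dv}{v^3}\,dt
\le C_k\int_\R\bigl(|s'|^2+|s^{(k)}|^2\bigr)\,dt .
\]
\end{lemma}

\begin{proof}
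We first show that
\begin{equation}\label{logint}
\varphi(0)=1,\quad\int_0^1|\varphi^{(k)}|\le\frac1{10}\qquad\text{imply}\qquad\int_0^1\Bigl(\log\frac1{|\varphi|}\Bigr)_+\le C_k .
\end{equation}
Let $P$ be the Taylor polynomial of $\varphi$ at $0$ of degree $k-1$, and let $N=\max_j|P^{(j)}(0)|\ge1$. On $[0,1]$ we have $|\varphi^{(j)}-P^{(j)}|\le1/10$ for $j<k$. Expanding $P$ about $0$ and about $y\in[0,1]$, we get $N/e\le\max_j|P^{(j)}(y)|\le eN$. Divide $[0,1]$ into $30$ equal intervals. On each of them, for some $j<k$,
\[
|\varphi^{(j)}|\ge N/e-eN/30-1/10>1/6 .
\]
By Lemma~\ref{l4}, $\mes\{|\varphi|\le\eta\}\le60k(6\eta)^{1/k}$ for $\eta<1/6$. This gives \eqref{logint}.

Let $\mathcal M_j(t)=\sup_{R>0}R^{-1}\int_t^{t+R}|s^{(j)}|$ for $j=1,k$. For almost every $t$ with $s(t)\ne0$ these numbers are finite, and they are positive because $s$ is square integrable. Fix such a $t$ and put
\[
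r=\frac{|s(t)|}{3\mathcal M_1(t)},\qquad R_0=\Bigl(\frac{|s(t)|}{10\mathcal M_k(t)}\Bigr)^{1/k}.
\]
For $v\le r$ we have $\lambda(t,v)\le2\log(3/2)<1$, so the integrand vanishes. The range $v>R_0$ contributes at most $R_0^{-2k}$ to the inner integral. For $R\le R_0$, we apply \eqref{logint} to $\varphi(y)=s(t+Ry)/s(t)$ and get $\int_{R/2}^R\lambda_+v^{-3}dv\le C_kR^{-2}$. Summing over $R=2^{-i}R_0>r$, we see that the range $r<v\le R_0$ contributes at most $C_kr^{-2}$.

Thus the inner integral multiplied by $s^2(t)$ is at most $C_k(\mathcal M_1^2(t)+\mathcal M_k^2(t))$. The lemma follows from the Hardy--Littlewood maximal inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
Assume $\mathbf S_k$, and fix a ball $U$ with closure in $\Theta$. Multiply $s$ by a smooth function of $\theta$ that has compact support in $\Theta$ and equals one on the $h_0$-neighborhood of $U$, for some $h_0>0$. Apply Lemma~\ref{l5} on the lines parallel to a unit vector. Then integrate over these lines, over the unit vectors and over $x$. By the Fubini theorem, for almost all $\theta_0\in U$,
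\begin{equation}\label{hardy}
\int_{|h|<h_0}D_{|h|^{2-2k}}(\theta_0+h,\theta_0)\,\frac{dh}{|h|^{d+2}}<\infty .
\end{equation}

Fix such a point and a closed ball $F\not\ni0$. For small $u$, let $\varepsilon(u)$ be the part of the integral \eqref{hardy} taken over $uF$. Put $\varepsilon_j=\sup\{\varepsilon(u):2^{-j-1}<u\le2^{-j}\}$. The sets $uF$ occurring here lie in the annulus $c2^{-j}\le|h|\le C2^{-j}$, and these annuli have bounded overlap. Hence $\sum\varepsilon_j<\infty$. Since $D_{\gamma A}\le\max\{1,\gamma\}D_A$ for $\gamma>0$, and an infimum does not exceed an average,
\begin{equation}\label{avg}
u_n^{-2}\inf_{\tau\in F}D_{a_n}(\theta_0+u_n\tau,\theta_0)\le C(1+nu_n^{2k})\,\varepsilon(u_n).
\end{equation}
If $nu_n^{2k}$ is bounded, we get \eqref{crit}. This proves \textit{i}.

Suppose that \eqref{critw} fails. By \eqref{avg}, $nu_n^{2k}\varepsilon(u_n)\ge c$ for all large $n$. Those of these $n$ for which $2^{-j-1}<u_n\le2^{-j}$ satisfy $n\ge c4^{jk}/\varepsilon_j$. As $\sum_{n\ge y}n^{-2}\le2/y$, they contribute at most $C\varepsilon_j$ to $\sum n^{-2}u_n^{-2k}$. So the series converges. This proves \textit{ii}.

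We next remove $\mathbf S_1$ by the argument of Stepanov's theorem. Let $\Theta_m$ be the set of $\theta\in\Theta$ such that
\[
\|f^{1/2}(\cdot,\theta')-f^{1/2}(\cdot,\theta)\|\le m|\theta'-\theta|\qquad\text{for all }\theta'\in\Theta,\ |\theta'-\theta|<1/m .
\]
These sets are closed in $\Theta$ and cover all points at which \textbf{A1} holds. Each is a countable union of compact sets $Z$ of diameter less than $1/m$. On $Z$ the map $\theta\mapsto f^{1/2}(\cdot,\theta)$ is Lipschitz. By the Kirszbraun theorem, it extends to a Lipschitz map $s:\R^d\to\Ltwo(\mu)$. After multiplication by a smooth cutoff equal to one on $Z$, this map belongs to $W^{1,2}(\R^d;\Ltwo(\mu))=\Ltwo(\mu;W^{1,2}(\R^d))$. As before, Lemma~\ref{l5} gives \eqref{hardy} for almost all $\theta_0\in Z$, with the integral restricted to $\{h:\theta_0+h\in Z\}$. If $\theta_0$ is a density point of $Z$, this set fills at least half of $uF$ for small $u$. That suffices for \eqref{avg}, and the rest is unchanged.

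It remains to construct the examples. Let $j(n)$ be the least integer $j\ge1$ with $2^{-j}\le u_n/2$, so that $4^{kj(n)}\le Cu_n^{-2k}$. Given $\Nc$, let $N_j$ be the least $n\in\Nc$ with $j(n)=j$, and let $N_j=\infty$ if there is none. In both cases we can arrange that
\begin{equation}\label{Nj}
\sum_j4^{jk}/N_j<\infty .
\end{equation}
If $nu_n^{2k}$ is unbounded, choose $\Nc$ with $\sum_{n\in\Nc}(nu_n^{2k})^{-1}<\infty$. If $u_n$ is nonincreasing, let $\Nc$ consist of all $n$. Then
\[
\sum_j\frac{4^{jk}}{N_j}\le\sum_j4^{jk}\sum_{n\ge N_j}n^{-2}\le\sum_nn^{-2}\sum_{j\le j(n)}4^{jk}\le C\sum_nn^{-2}u_n^{-2k}.
\]
By \eqref{Nj}, there are positive $\gamma_j\to\infty$ with $\sum\gamma_j4^{jk}/N_j<\infty$. Take a smooth function $\chi\ge0$ supported in $(1/2,1)$ with $\int\chi^2=1$. Put
\[
s(x)=\sum_{j\ge1}(2^j\gamma_j/N_j)^{1/2}\chi\bigl(2^j(1-|x|)\bigr).
\]
The terms have disjoint supports, and the squared $W^{k,2}$-norm of the $j$-th term is at most $C\gamma_j4^{jk}/N_j$. Hence $s\in W^{k,2}(\R)$, and the location family with density $f=cs^2$ satisfies \textbf{A1} and $\mathbf S_k$. For $n\in\Nc$ and $r=1/2$, the left side of \eqref{wall} is at least $cn\gamma_{j(n)}/N_{j(n)}\ge c\gamma_{j(n)}\to\infty$.
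\end{proof}

\subsection{Infinite smoothness. Denjoy--Carleman classes}\label{s33}
In this subsection $w\ge1$, and $w$ satisfies the doubling condition $w(2t)\le Cw(t)$. In particular, $w$ grows at most polynomially. Put $W_0=1$ and $W_j=w(1)\cdots w(j)$. We write $\partial_\omega$ for differentiation in $\theta$ along a unit vector $\omega$.

\medskip
\noindent\textbf{W.} We have $f=s^2$, where $s(x,\theta)$ is real, measurable in $x$ and infinitely differentiable in $\theta$. For every compact $\Theta'\subset\Theta$ there are $C$ and $H\in\Ltwo(\mu)$ such that
\[
|\partial_\omega^js(x,\theta)|\le H(x)\,C^jW_j\qquad\text{for all }j\ge0,\ \theta\in\Theta',\ |\omega|=1 .
\]

\begin{theorem}\label{t5}
Let $w$ be regular and doubling, and assume \textbf{W}. If $u_n=o(\rho(\log n))$, then \eqref{bound} holds at almost every point at which \textbf{A1} holds. If this condition on $u_n$ fails, some location family satisfying \textbf{A1} and \textbf{W} degenerates along a subsequence.
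\end{theorem}

The choice $w(t)=(1+t)^\sigma$ gives the Gevrey classes for $\sigma>1$ and the analytic class for $\sigma=1$. These are the last two rows of the table.

\begin{proof}[Proof of Theorem~\ref{t5}]
Fix a ball $U$ and $h_0\le1/2$ such that the closed $2h_0$-neighborhood $\Theta'$ of $U$ lies in $\Theta$. Let $U'$ be the $h_0$-neighborhood of $U$. Replacing $w$ by a constant multiple, we may take $C=1$ in \textbf{W}. We may also take $H>0$. Put
\[
\bar s(x,t)=s(x,t)/H(x),\qquad \nu=\nu(x,t)=t_0+\log(1/|\bar s(x,t)|).
\]
In Steps 1 and 2, $x$ and $\omega$ are fixed, $t\in U'$, $s(x,t)\ne0$, and $\ell=\log(s^2(x,t)/s^2(x,t-v\omega))$.

\emph{Step 1. Large values of $\ell$.} Let $\varphi(v)=\bar s(x,t-v\omega)$ for $0\le v\le R^*=\min\{h_0,\kappa\rho(\nu)/3\}$. Following Bang, define
\[
B(v)=\max_{j\ge0}\frac{|\varphi^{(j)}(v)|}{e^jW_j},\qquad N(v)=1-\log B(v).
\]
The $j$-th term is at most $e^{-j}$. So $B$ is continuous, and the maximum is attained at some $j\le N-1$. Where $B>0$, it is locally a maximum of finitely many Lipschitz functions. Almost everywhere on this set, for a maximizing $j$,
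\[
|B'|\le\frac{|\varphi^{(j+1)}|}{e^jW_j}\le e\,w(j+1)B,\qquad\text{so that}\quad|N'|\le e\,w(N).
\]
We have $N(0)\le\nu$. If $N$ reached $\nu^2$ on $[0,R^*]$, we would get $\int_\nu^{\nu^2}dz/w(z)\le eR^*<\kappa\rho(\nu)$, contrary to \eqref{reg}. Hence $N<\nu^2$ on $[0,R^*]$.

Thus at each point of $[0,R^*]$ there is $j\le\nu^2-1$ with $|\varphi^{(j)}|\ge e^{1-\nu^2}W_j$. Moreover, $|\varphi^{(j+1)}|\le w(\nu^2)W_j$ everywhere. So $|\varphi^{(j)}|\ge e^{-\nu^2}$ within distance $e^{-\nu^2}/w(\nu^2)$ of that point. The segment $[0,R^*]$ is covered by at most $e^{C\nu^2}$ such intervals, and Lemma~\ref{l4} gives
\[
\mes\{v\le R^*:|\varphi(v)|\le e^{-L}\}\le\exp\{C\nu^2-L/\nu^2\},\qquad L>0 .
\]
Since $\ell\le2\log(1/|\varphi(v)|)$, it follows that, for $R\le h_0$,
\begin{equation}\label{step1}
\frac{s^2(x,t)}{R}\int_0^{\min\{R,R^*\}}\ell_+^{10}\,dv\le Cs^2(x,t)\bigl(\nu^4\log(1/R)\bigr)^{10}\le CH^2(x)\log^{10}(1/R).
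\end{equation}

\emph{Step 2. The set where $\ell>1$.} We show that, for $0<v\le R\le h_0$,
\begin{equation}\label{step2}
\int_{U'}s^2(x,t)\,\ind(\ell>1)\,dt\le CH^2(x)R^{7/3}.
\end{equation}
If $\ell>1$, then
\[
|\bar s(x,t)|\le3|\bar s(x,t)-\bar s(x,t-v\omega)|\le C\bigl(R\,|\partial_\omega\bar s(x,t)|+R^2\bigr).
\]
Hence $\bar s^2\le CR^{8/3}$ if $|\partial_\omega\bar s|\le R^{1/3}$, and $|\bar s|\le CR$ in any case. Cut each chord of $U'$ parallel to $\omega$ into $O(R^{-1/3})$ segments of length at most $R^{1/3}/(2W_2)$. On a segment containing a point with $|\partial_\omega\bar s|>R^{1/3}$, we have $|\partial_\omega\bar s|\ge R^{1/3}/2$ throughout. There the set $\{|\bar s|\le CR\}$ has length $O(R^{2/3})$. So these segments contribute $O(R^2R^{2/3}R^{-1/3})$ to the integral of $\bar s^2\ind(\ell>1)$. This proves \eqref{step2}.

\emph{Step 3. The bound.} For $\theta\in U$ and $|h|\le h_0$, with $\ell$ taken for the pair $(\theta+h,\theta)$, put
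\[
g(\theta,h)=\Eb_{\theta+h}\bigl[(\ell-1)_+\,\ind\bigl(|h|\le\kappa\rho(\nu(X_1,\theta+h))/3\bigr)\bigr].
\]
Write $h=v\omega$ and $t=\theta+h$. By \eqref{step1}, \eqref{step2} and the H\"older inequality for the measure $s^2(x,t)\,\mu(dx)\,dt\,dv/R$,
\[
R^{-d}\int_U\int_{|h|\le R}g(\theta,h)\,dh\,d\theta\le C(R^{7/3})^{9/10}\log(1/R)=CR^{21/10}\log(1/R).
\]
Summing over dyadic $R$, we get $\int_{|h|<h_0}g(\theta_0,h)|h|^{-d-2}dh<\infty$ for almost all $\theta_0\in U$. At such a point, for every closed ball $F\not\ni0$,
\begin{equation}\label{g}
\inf_{\tau\in F}g(\theta_0,u\tau)=o(u^2),\qquad u\to0 .
\end{equation}
Let $u_n=o(\rho(\log n))$ and $h\in u_nF$. For large $n$, the inequality $|h|>\kappa\rho(\nu)/3$ implies $\nu>\log n$, and so $s^2\le CH^2n^{-2}$. Therefore $D_{a_n}(\theta_0+h,\theta_0)\le g(\theta_0,h)+Ca_nn^{-2}$. Together with \eqref{g}, this gives \eqref{crit}.

\emph{Step 4. The example.} Suppose that $u_n\ge c\rho(\log n)$ along a subsequence. Then $b=\sum_{i\ge1}1/w(i)<\infty$. Let $\chi$ be the density of $Y=\sum_{i\ge1}Y_i/w(i)$, where the $Y_i$ are independent and uniform on $[0,1]$. It is supported in $[0,b]$ and symmetric about $b/2$. It is infinitely differentiable, and $|\chi^{(j)}|\le2^jW_{j+1}\le C^{j+1}W_j$ (see \cite[Theorem 1.3.5]{ho}). Hence the location family with density $f(x)=c\,\chi^2(b(1-x)/2)$ satisfies \textbf{A1} and \textbf{W}.

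For large integers $m$, both $\sum_{i>m}1/w(i)$ and $m/w(2m)$ are at most $\rho(m)$. By doubling, $w(2m)/w(i)\le C(m/i)^C$ for $i\le m$. Since $m^m/m!\le e^m$, there is $C_1\ge1$ with
\[
\Pb(Y\le2\rho(m))\ge\prod_{i=1}^m\frac{w(i)}{w(2m)}\ge e^{-C_1m}.
\]
By the Cauchy--Schwarz inequality, $f$ has mass at least $ce^{-2C_1m}$ within distance $4\rho(m)/b$ of the point $1$. Take $m=\lfloor\log n/(4C_1)\rfloor$, so that this mass is at least $cn^{-1/2}$. Doubling also gives $\rho(t/2)\le C\rho(t)$. Thus $\rho(m)\le C\rho(\log n)\le Cu_n$ along the subsequence, and \eqref{wall} holds.
\end{proof}

\section{Lower bound for confidence sets}\label{s4}
At significance level $e^{-ba_n}$, $b>0$, the normal approximation suggests a confidence set close to the ellipsoid $\{\theta_0+u_n\tau:\tau^TI(\theta_0)\tau<2b\}$. Under \textbf{M}, condition \eqref{zone} also decides whether this ellipsoid can be reduced.

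\begin{theorem}\label{t6}
Let $\Psi$ and $w$ be as in Theorem~\ref{t3}, and assume \textbf{M} and \eqref{zone}. Let confidence sets $\mathcal C_n$ satisfy $\Pb_\theta(\theta\notin\mathcal C_n)\le e^{-ba_n}$ for all $\theta$. Then, for every $\tau$ with $\tau^TI(\theta_0)\tau<2b$,
\[
\liminf_{n\to\infty}\Pb_{\theta_0}(\theta_0+u_n\tau\in\mathcal C_n)>0 .
\]
If \eqref{zone} fails, then for some location family satisfying \textbf{M} and all large $b$, this conclusion is false at every $\theta_0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l3} with $\theta=\theta_0$, $\theta'=\theta_0+u_n\tau$, $E=\{\theta'\notin\mathcal C_n\}$ and $A=ca_n$. By \eqref{KD}, Lemma~\ref{l2} and \eqref{Dmom2}, we can choose $c$ so small that $\limsup u_n^{-2}K_A(\theta,\theta')<b$. As in \eqref{q}, $q=O(1/n)$. If $\beta=\Pb_{\theta_0}(\theta'\in\mathcal C_n)$ tended to zero along a subsequence, the lemma would give $\log(1/\alpha)<ba_n$ for some $n$. This contradicts the assumed level.

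For the converse, take the family of Theorem~\ref{t3} and $\mathcal C_n=[L_n,R_n]$. By \eqref{interval}, this interval covers $\theta$ with probability one, and the conclusion fails for $\tau=2r$ and $b>2r^2I(\theta_0)$.
\end{proof}

\section{Moderate deviations and local Bahadur asymptotic efficiency}\label{s5}
We say that the \emph{local Bahadur bound} holds at $\theta_0$ if, for every estimator that is consistent at each point of $\Theta$ and every nonempty open set $V$,
\begin{equation}\label{local}
\liminf_{u\downarrow0}\ \liminf_{n\to\infty}\,(nu^2)^{-1}\log\Pb_{\theta_0}(\hat\theta_n-\theta_0\in uV)\ge-\frac12\inf_{\tau\in V}\tau^TI(\theta_0)\tau .
\end{equation}
For the classes of Theorems~\ref{t3} and \ref{t5}, it is valid exactly when the zone contains all sequences $u_n$, that is, when
\begin{equation}\label{DC}
\int_1^\infty\frac{dt}{w(t)}=\infty .
\end{equation}

\begin{theorem}\label{t7}
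Consider the class of families defined by \textbf{M}, with $w$ as in Theorem~\ref{t3}, or the class defined by \textbf{W}, with $w$ as in Theorem~\ref{t5}.
\begin{itemize}
\item[\it i.] Let \eqref{DC} hold. Under \textbf{M}, the bound \eqref{local} holds at $\theta_0$. Under \textbf{W}, it holds at almost every point at which \textbf{A1} holds.
\item[\it ii.] Let \eqref{DC} fail. Then the class contains a location family satisfying \textbf{A1} that has a consistent estimator with $\Pb_\theta(\hat\theta_n>\theta)=0$ for all $\theta$ and $n$. So \eqref{local} fails at every point.
\end{itemize}
\end{theorem}

For the class \textbf{W}, condition \eqref{DC} means that $\sum W_{j-1}/W_j=\infty$. This is the Denjoy--Carleman criterion of quasi-analyticity. In particular, no Gevrey smoothness of order $\sigma>1$ guarantees \eqref{local} even at one point. Analyticity guarantees it almost everywhere, with no assumption on the zeros of the density or on higher moments of the score.

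\begin{proof}[Proof of Theorem~\ref{t7}]
Let \eqref{DC} hold, so that $\rho\equiv1$. Under \textbf{M}, let first $T\to\infty$ and then $A\to\infty$ in \eqref{Dmom}. Under \textbf{W}, we have $D_\infty(\theta_0+h,\theta_0)=g(\theta_0,h)$ for small $h$, and we use \eqref{g}. In both cases, for every closed ball $F\subset V\setminus\{0\}$,
\[
\inf_{\tau\in F}D_\infty(\theta_0+u\tau,\theta_0)=o(u^2).
\]
By \eqref{KD} and Lemma~\ref{l2}, there are points $\theta_u\in\theta_0+uF$ with
\[
K_\infty(\theta_u,\theta_0)\le u^2\Bigl(\frac12\sup_{\tau\in F}\tau^TI(\theta_0)\tau+o(1)\Bigr).
\]
For fixed small $u$, consistency at $\theta_u$ and Lemma~\ref{l3} with $A=\infty$ give
\[
\liminf_{n\to\infty}n^{-1}\log\Pb_{\theta_0}(\hat\theta_n-\theta_0\in uV)\ge-K_\infty(\theta_u,\theta_0).
\]
Letting $u\to0$ and taking the infimum over $F$, we get \eqref{local}.

Let \eqref{DC} fail. For the class \textbf{M}, take the density $cf_1(1-|x|)$, where $f_1$ is defined as in the proof of Theorem~\ref{t3} with any $t_1$ such that $\rho(t_1)<1/3$. For the class \textbf{W}, take the density of Step 4 in the proof of Theorem~\ref{t5}. Each vanishes to the right of $1$ and has positive mass in every left neighborhood of $1$. Hence $\hat\theta_n=\max_iX_i-1$ is consistent and never exceeds $\theta$.
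\end{proof}

\end{document}
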